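# Forecasting the Throughput of Sequential Channel Accessing: An Estimation vs. Learning Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Learning policies for sequential channel sensing, probing and accessing are judged against the throughput of a user with perfect statistics. We ask how many slots a user without statistics needs to estimate that throughput. There are N independent channels with arbitrary rate distributions on [0,1]. A probe costs a fraction β ≤ 1/2 of a slot, so at most K = min{N, ⌊1/β⌋} channels are probed per slot. For every fixed additive accuracy, we give an estimator that uses O(N/K + K ln²(eN/K)/ln(eN)) slots. When N ≥ ⌊1/β⌋ and the accuracy is a small enough constant, this order is optimal, even if all channels share one known fading law. Under the same conditions, finding a near-optimal strategy takes Ω(N) slots for every K. Thus the best throughput can be known long before it can be earned: about √(N ln N) slots suffice at the most favorable sensing speed, and N/ln N suffice when K = N. The bounds count slots, not computation.**

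***Index Terms*—Opportunistic spectrum access, sequential sensing, optimal stopping, value estimation, sample complexity.**

## I. INTRODUCTION

In opportunistic spectrum access, a secondary user may inspect several channels within one slot and transmit on the first that is good enough. This is sequential sensing, probing and accessing (s-SPA). Each inspection shortens the transmission, so the best sensing order and stopping rule depend on the channel statistics, which are usually unknown.

Yang et al. [1] proposed the IE-OSP policy for learning both online. Their evaluation places it between "s-SPA without learning" and "s-SPA with perfect stat." The gap between those two throughputs is the most that learning can gain. A user can measure the lower one by running the non-learning scheme. The upper one is supplied by a simulator that knows the statistics.

*How soon can the user itself know the upper one?* The answer matters when deciding whether a band deserves a long training period. One could learn a good strategy and then measure it. However, the optimal throughput does not change when channels are relabeled. It may therefore be possible to estimate it without finding out which channels are good.

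We determine the order of the number of slots required. Define

$$M=\frac NK+\frac{K\ln^2(eN/K)}{\ln(eN)}. \tag{1}$$

The contributions, for independent channels with rates in [0,1] and β ≤ 1/2, are as follows.

First, for every fixed accuracy, O(M) slots suffice, whatever the fading laws. The optimal throughput is a maximum over sensing orders of a nonlinear recursion. We show that it is controlled by a bounded number of sums over channels, and we test each sum in O(M) slots.

Second, if N ≥ ⌊1/β⌋, then Ω(M) slots are necessary for small constant accuracy, even when only the idle probabilities are unknown.

Third, in the same setting, learning a near-optimal strategy needs Ω(N) slots. Since M = o(N) whenever K → ∞, the estimator is then asymptotically faster than every method that learns first and evaluates afterwards.

Section II reviews related work, and Section III gives the model. Section IV presents the estimator, and Section V proves the bounds. Section VI compares the regimes, and Section VII concludes.

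## II. RELATED WORK

*Sequential access.* Jiang et al. [2] studied optimal sensing orders, and [1] learns the order together with the stopping rule. For a prescribed order and no time cost, Liu et al. [3] obtained regret Õ(√(NT)) over T rounds. Wang [4] made the dependence on N polylogarithmic. These works aim at a good strategy. For known distributions, Segev and Singla [5] approximate the best order by dividing it into buckets and solving an assignment problem. Our Lemma 1 borrows that division, and uses the dual of the assignment problem to obtain quantities that can be estimated.

*Estimating an optimal value.* Kong, Valiant and Brunskill [6] showed that, in certain linear contextual bandits, the optimal value is cheaper to estimate than a good policy is to learn. A recent paper [7] makes this comparison for linear bandits. Our question is of the same kind, but their methods rely on a linear reward model. We know of no earlier answer for sequential probing.

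*Symmetric properties.* Savings of a logarithmic factor in estimating label-invariant quantities go back to Valiant and Valiant [8]. The second term of (1) has the shape of Wu and Yang's bound for support size [9], and our lower bound uses moment matching as they do. Screening coins by random walks [10] and deconvolution kernels [11] are also existing tools.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

In each slot, channel i offers a normalized rate $X_i\in[0,1]$, which is zero when the channel is busy. Rates are independent across channels and slots. Their laws $P=(P_1,\dots,P_N)$ are fixed and unknown. One example is a channel that is idle with probability $\theta_i$ and then offers the Shannon rate of a Rayleigh-faded SNR capped at $q_{\max}$.

Let $0<\beta\le 1/2$, $K=\min\{N,\lfloor1/\beta\rfloor\}$ and $\rho=N/K$. In a slot, the user probes up to K distinct channels, one at a time, and sees their rates. Accessing the kth probed channel earns its rate times $c_k=1-k\beta$. Earlier channels cannot be recalled.

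For a sensing order φ, optimal stopping gives $V_{K+1}=0$ and

$$V_k=\mathbb E\max\{c_kX_{\varphi_k},V_{k+1}\}=V_{k+1}+\mathbb E(c_kX_{\varphi_k}-V_{k+1})^+. \tag{2}$$

The throughput with perfect statistics is $V^*(P)=\max_\varphi V_1$. Adaptive orders do no better, because a rejected rate says nothing about the remaining channels.

An *m-slot procedure* knows N and β and probes for m slots. It may adapt and randomize, and it need not transmit.

- An *ε-estimator* outputs a number within ε of $V^*(P)$.
- An *ε-learner* outputs a one-slot strategy with expected throughput at least $V^*(P)-\varepsilon$.

Each must succeed with probability at least 2/3 for every P in the class considered.

## IV. THE THROUGHPUT ESTIMATION ALGORITHM

### A. Channel Scores

Let $0<\varepsilon\le1$, $d=\lceil9/\varepsilon\rceil$ and $\delta=1/d$. Round every rate down to a multiple of δ. By induction in (2), this changes $V^*$ by at most δ. A rounded channel is described by the vector $p_i\in[0,1]^d$ with entries $p_{il}=\Pr[X_i=l/d]$.

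A *score* is a function on $\mathbb R_+^d$ of the form

$$\psi(u)=\max_{1\le b\le B}\big(\min\{a_b\cdot u,\;h_b\}-\lambda_b\big)^+. \tag{3}$$

Here $a_b\in[0,1]^d$ and $h_b\in[0,1]$, and each $\lambda_b$ equals either $t_b$ or $t_b/K$ for some $t_b>0$. The *description* of ψ consists of the $a_b,h_b,t_b$ and these choices. It does not involve N or K. Write

$$S_\psi(P,s)=\sum_{i=1}^N\psi(sp_i).$$

Intuitively, ψ is the surplus of a channel in its best role b, after paying a price $\lambda_b$ for a place in the sensing order.

### B. Algorithm Description

Lemma 1 below supplies a finite family Ψ of scores and a tolerance η, with 1/η an integer.

1) For every $\psi\in\Psi$ and $z\in\{\eta,2\eta,\dots,1\}$, run the test of Lemma 2, which answers *high* or *low*. Choose the error probabilities to sum to at most 1/3.

2) Call a rounded N-channel system Q *consistent* if $S_\psi(Q,1+\eta)>z-\eta$ for every answer *high*, and $S_\psi(Q,1)<z$ for every answer *low*.

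3) Output $V^*(Q)$ for any consistent Q, or 0 if there is none.

## V. SLOT COMPLEXITY ANALYSIS

### A. Upper Bound

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ with the following property. For all N and all β ≤ 1/2, the algorithm is an ε-estimator for arbitrary rate laws on [0,1], and it uses at most $C_\varepsilon M$ slots.*

The proof needs two lemmas. The first shows that scores control the throughput.

**Lemma 1.** *There are $\eta\in(0,1/2]$, with 1/η an integer, and a finite family Ψ of score descriptions, both depending only on d, such that the following holds for all N and β. If two rounded systems P and Q satisfy*

$$S_\psi(Q,1+\eta)\ge\min\{S_\psi(P,1),1\}-2\eta\quad\text{for all }\psi\in\Psi, \tag{4}$$

*then $V^*(Q)\ge V^*(P)-8\delta$.*

*Proof:* Put $\kappa=\delta^3/3$, $B_0=3d^3+3d$ and $\eta=\delta/(3B_0+4)$. Denote the channel vectors of Q by $q_i$.

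*Step 1: dividing the optimal order.* Let φ be optimal for P, and let $\Delta_k=V_k-V_{k+1}$. Then $\sum_k\Delta_k=V^*(P)\le1$. Give position k the label

$$(\bar c,v)=\big(\delta\lceil c_k/\delta\rceil,\ \delta\lfloor V_{k+1}/\delta\rfloor\big).$$

Both coordinates are monotone in k. Positions with the same label therefore form an interval, called a *run*, and there are at most 3d runs.

Each position with $\Delta_k>\kappa$ forms a block by itself, called a *single*. The remaining positions of a run, if any, form a block called a *pool*. There are at most $B_0$ blocks. Give each block b a demand $D_b$, a cap $\kappa_b$ and a capacity $n_b$:

- For a single {k}, set $D_b=\kappa_b=\eta\lfloor\Delta_k/\eta\rfloor$ and $n_b=1$.
- For a pool, set $D_b=\sum_{k\in b}\Delta_k$, $\kappa_b=\kappa$ and $n_b=|b|+\lfloor\delta^2K\rfloor$. Thus $\delta^2K\le n_b\le2K$.

We have $V^*(P)-B_0\eta\le\sum_bD_b\le1$.

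For a block with label $(\bar c,v)$, let $g_b$ be the vector with entries $(\bar c\,l/d-v)^+$. Then $g_b\cdot p_i=\mathbb E(\bar cX_i-v)^+$, and so $g_b\cdot p_{\varphi_k}\ge\Delta_k$ for $k\in b$.

*Step 2: meeting the demands fractionally in Q.* Let $\gamma_{ib}=\min\{(1+\eta)g_b\cdot q_i,\kappa_b\}$. Minimize the shortfall

$$\sum_b\Big(D_b-\sum_ix_{ib}\gamma_{ib}\Big)^+$$

over $x\ge0$ with $\sum_bx_{ib}\le1$ and $\sum_ix_{ib}\le n_b$. By linear programming duality, the minimum equals the maximum, over $w_b\in[0,1]$ and $\lambda_b\ge0$, of

$$\Phi=\sum_b(w_bD_b-n_b\lambda_b)-\sum_i\max_b(w_b\gamma_{ib}-\lambda_b)^+. \tag{5}$$

At a maximizer $\Phi\ge0$, so $n_b\lambda_b\le1$. Round each $w_b$ down to a multiple of η. Round $\lambda_b$ up to a positive multiple of η for a single, and of η/K for a pool. This lowers Φ by at most $(2B_0+1)\eta$. Afterwards $\lambda_b\le1$ for singles and $K\lambda_b\le d^2$ for pools.

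Let ψ be the score (3) with $a_b=w_bg_b$, $h_b=w_b\kappa_b$ and these $\lambda_b$. All its parameters lie on finite grids determined by d. We define Ψ to be the family of all such descriptions with at most $B_0$ terms.

The last sum in (5) is now $S_\psi(Q,1+\eta)$. For $k\in b$, we have $\psi(p_{\varphi_k})\ge w_b\min\{\Delta_k,\kappa_b\}-\lambda_b$. Summing over k gives

$$\min\{S_\psi(P,1),1\}\ge\sum_b(w_bD_b-n_b\lambda_b).$$

By (4), the rounded Φ is at most 2η. Hence the minimum shortfall is at most $(2B_0+3)\eta$.

*Step 3: rounding the assignment.* Take a minimizer x, and scale its columns down so that no block is supplied beyond its demand. The dependent rounding theorem [12] turns edge weights $x_e\in[0,1]$ of a bipartite graph into random $\hat x_e\in\{0,1\}$ such that:

- $\mathbb E\hat x_e=x_e$;
- every vertex degree is the floor or ceiling of its fractional degree;
- $\mathbb E\hat x_e\hat x_{e'}\le x_ex_{e'}$ for distinct edges at a common vertex.

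This gives disjoint channel sets $A_b$ with $|A_b|\le n_b$.

The supply $\sum_{i\in A_b}\gamma_{ib}$ of a single never exceeds its demand, so its expected shortfall is unchanged. The supply of a pool has variance at most $\kappa D_b$. The expected total shortfall therefore rises by at most $\sum_{\rm pools}\sqrt{\kappa D_b}\le\sqrt{3d\kappa}=\delta$.

Fix an outcome that is no worse than the expectation. Put $G_b=\sum_{i\in A_b}g_b\cdot q_i$ and $e_b=(D_b-G_b)^+$. Removing the factor 1+η costs at most $\eta D_b$ in block b, so

$$\sum_be_b\le\delta+(2B_0+4)\eta. \tag{6}$$

*Step 4: building an order for Q.* List the sets $A_b$ run by run. Within a run, put the singles first, in their original order, and the pool last.

A channel assigned to a run ending at k has position at most $k+3\delta K$. Since $\beta K\le1$, its discount is at least $\bar c-4\delta$. If the list is longer than K, then $K=\lfloor1/\beta\rfloor$. The extra positions then have negative discounts, add nothing in (2), and can be deleted.

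Evaluate (2) backwards along the list. Placing $i\in A_b$ before a tail of value W gives a value that is at least W, and also at least

$$\mathbb E\max\{\bar cX_i-4\delta,W\}\ge\min\{W,v-4\delta\}+g_b\cdot q_i.$$

Hence a pool raises W to at least $\min\{W+G_b,v-4\delta\}$. A single raises it to at least $\min\{W,v-4\delta\}+G_b$.

Number the blocks backwards, and let $U_b=D_1+\dots+D_b$. Let k be the first position of the run containing b, so that $V_{k+1}<v+\delta$. If b is a pool, then $U_b\le V_{k+1}+\kappa\le v+2\delta$. If b is a single, the same bound holds for $U_{b-1}$. Indeed, both sums involve only positions from k onward, and they include k only if it lies in the pool.

Induction now shows that the value after block b is at least $U_b-6\delta-\sum_{b'\le b}e_{b'}$. With (6), this yields

$$V^*(Q)\ge V^*(P)-7\delta-(3B_0+4)\eta=V^*(P)-8\delta.\qquad∎$$

**Lemma 2.** *Fix a score description, $\eta\in(0,1/2]$, $z\in(0,1]$ and a positive error probability. There is a test using O(M) slots that, except with that probability, answers* high *if $S_\psi(P,1)\ge z$ and* low *if $S_\psi(P,1+\eta)\le z-\eta$. The implied constant does not depend on N, β or P.*

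*Proof:* By majority voting, error 1/3 suffices. Positive constants denoted c or C depend only on the description and η. Put $t=\min_bt_b$ and $s_j=1+j\eta/5$ for $0\le j\le5$. Roots and squares of vectors are taken coordinatewise.

Let $H(u,u')=\|\sqrt u-\sqrt{u'}\|_2$. The triangle inequality gives

$$|\sqrt{a_b\cdot u}-\sqrt{a_b\cdot u'}|\le H(u,u'). \tag{7}$$

If $s_ja_b\cdot u>s_{j+1}a_b\cdot u'$, then (7) forces $s_ja_b\cdot u\le C_0H(u,u')^2$ for a constant $C_0$. Considering each term of (3), we get

$$\psi(s_ju)\le\psi(s_{j+1}u')+\big(C_0H(u,u')^2-t/K\big)^+. \tag{8}$$

For the empirical vector $\hat p$ of n samples,

$$\Pr[H(\hat p,p)\ge x]\le2d\,e^{-nx^2/d}. \tag{9}$$

This is the Chernoff bound in each coordinate, since the Bernoulli divergence satisfies $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$.

We distinguish two cases, with $N_0$ a large constant.

**Case A: $\rho>N^{0.1}$ or $N<N_0$.** Here $N/K+K\ln(eN)=O(M)$.

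Delete the terms with $\lambda_b\ge h_b$, which vanish. The remaining terms satisfy $h_b-\lambda_b\ge c$, because the numbers $t_b/K$ accumulate only at zero.

Write $a_b(X)=a_{bl}$ if $X=l/d$, and $a_b(0)=0$. Let $\zeta=\eta/12$ and $n=\lceil C_1K\ln(eN)\rceil$, and let J be a constant. A *job* on a channel with vector p consists of three steps.

1) Take one sample $X_0$.

2) For each b with $a_b(X_0)>0$, use fresh samples to run a walk with increments $a_b(X)-\lambda_b/s_3$. Stop when it is at most −J, or after n steps. The walk *survives* if it stays above −J throughout.

3) If no walk survives, return Z = 0. Otherwise form $\hat p$ from n fresh samples. Let $\hat b$ attain the maximum in $\psi(s_1\hat p)$, and return

$$Z=a_{\hat b}(X_0)\,\frac{\psi(s_1\hat p)}{a_{\hat b}\cdot\hat p},$$

with Z = 0 if $\psi(s_1\hat p)=0$.

Note that $0\le Z\le2$.

*Accuracy.* Regard $\hat p$ as drawn in advance, independently of steps 1 and 2. For a small c and a large enough $C_1$, (9) gives $H(\hat p,p)\le c/\sqrt K$ except with probability ζ/N. On this event, (8) gives

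$$\psi(p)\le\psi(s_1\hat p)\le\psi(s_5p).$$

If also $\psi(s_1\hat p)>0$, then $a_{\hat b}\cdot\hat p>\lambda_{\hat b}/s_1\ge t/(2K)$. By (7), the ratio $(a_{\hat b}\cdot p)/(a_{\hat b}\cdot\hat p)$ lies in $[1-\zeta,1+\zeta]$. In particular, $a_{\hat b}\cdot p\ge\lambda_{\hat b}/s_2$.

Whenever $a_b\cdot p\ge\lambda_b/s_2$, a small constant ϑ > 0 satisfies

$$\mathbb Ee^{-\vartheta(a_b(X)-\lambda_b/s_3)}\le\exp\big(\vartheta\lambda_b/s_3-(1-e^{-\vartheta})\lambda_b/s_2\big)\le1.$$

By the maximal inequality for nonnegative supermartingales, such a walk dies with probability at most $e^{-\vartheta J}$. Choose J to make this at most ζ. Then

$$(1-\zeta)^3\psi(p)\le\mathbb EZ\le(1+\zeta)\psi(s_5p)+2\zeta/N.$$

Run R jobs on every channel, and let $\hat S$ be the sum of all outputs divided by R. Its mean is at least $z-\eta/4$ in the high case, and at most $z-3\eta/4$ in the low case. Also $\operatorname{Var}\hat S\le2\mathbb E\hat S/R$. For a large constant R, Chebyshev's inequality shows that comparing $\hat S$ with $z-\eta/2$ errs with probability at most 1/10.

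*Duration.* Assume the low case. Call a channel *live* if $a_b\cdot p>\lambda_b/s_4$ for some b. A live channel has $\psi(s_5p)\ge c/K$, so there are O(K) of them. Every job uses O(n) probes.

On any other channel, walk b starts with probability at most $Ca_b\cdot p\le C\lambda_b$. Its drift is at most $-c\lambda_b$, so by Wald's identity its expected length is at most $(J+1)/(c\lambda_b)$. Step 3 uses no more probes than step 2. Such a job therefore uses O(1) probes in expectation, and the expected total over all channels is O(N + Kn).

In each slot, probe K channels with unfinished jobs, or all of them if fewer remain. The number of full slots is at most the total number of probes divided by K. The number of other slots is O(n).

Stop after C(N/K + n) slots, and answer *high* if the work is unfinished. This is harmless in the high case. By Markov's inequality, for large C it adds at most 1/10 to the error in the low case.

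**Case B: $\rho\le N^{0.1}$ and $N\ge N_0$.** Now $K\ge N^{0.9}$, and there may be too few slots to classify individual channels. We estimate the sum of scores directly.

*Smoothing.* Put $r_i=\sqrt{Kp_i}$ and $f(y)=\psi(s_1y^2/K)$ for $y\in\mathbb R^d$. By (8),

$$\psi(p_i)-E(y-r_i)\le f(y)\le\psi(s_2p_i)+E(y-r_i), \tag{10}$$

where $E(x)=(C_0\|x\|^2-t)^+/K$.

Fix a constant τ ≥ 1 with $4dC_0/\tau^2\le t$. Let $L=\lceil\ln\rho\rceil+L_0$, where $L_0\ge3$ is a constant. Let $U\in\mathbb R^d$ have independent coordinates with density

$$\Gamma(x)\propto\Big(\frac{\sin\tau x}{\tau x}\Big)^{2L}.$$

Since $(\sin x/x)^2\ge0.7$ on [−1,1] and $|\sin x|\le1$,

$$\mathbb E\big[|\tau U_1|^3;\,|\tau U_1|>2\big]\le\frac{16\cdot4^{-L}}{2\cdot0.7^L}\le8e^{-L}.$$

Thus $\mathbb E(C_0\|U\|^2-t)^+\le8dC_0e^{-L}\le\eta/(4\rho)$ for large $L_0$. Summing (10) gives

$$S_\psi(P,1)-\frac\eta4\le\sum_i\mathbb Ef(r_i+U)\le S_\psi(P,1+\eta)+\frac\eta4. \tag{11}$$

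*From counts to Gaussian observations.* Let

$$m=\lceil200d\tau^2KL^2/\ln N\rceil=O(M),\qquad\sigma^2=K/(2m)\le\ln N.$$

Probe channel i a Poisson(m) number of times. The counts $\nu_l$ of the d positive levels are independent Poisson($mp_{il}$) variables. Independently for each l, draw a chi-square variable with $2\nu_l+1$ degrees of freedom, and let $T_{il}$ be σ times its square root.

This Poisson mixture of chi-squares has Laplace transform $(1+2s)^{-1/2}\exp(-2mp_{il}s/(1+2s))$. That is also the transform of the square of a unit-variance Gaussian with mean $\sqrt{2mp_{il}}$. Hence $T_i$ has exactly the law of $|r_i+\sigma\xi|$, taken coordinatewise, where ξ is a standard Gaussian vector.

*Deconvolution.* The Fourier transform $\hat\Gamma$ vanishes outside $[-2\tau L,2\tau L]$. Its derivatives up to order three are continuous and bounded by a constant, because $\mathbb E|U_1|^3\le C$.

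Define $\tilde\Gamma$ to have transform $e^{\sigma^2\omega^2/2}\hat\Gamma(\omega)$. On the support, the exponential is at most $N^{1/(200d)}$. By Cauchy–Schwarz and Plancherel,

$$\int(1+x^2)|\tilde\Gamma|\le C\big(\|\tilde\Gamma\|_2+\|x^3\tilde\Gamma\|_2\big)\le(\ln N)^CN^{1/(200d)}.$$

For large N, the product kernel therefore satisfies

$$\int(1+\|x\|^2)\,|\tilde\Gamma^{\otimes d}(x)|\,dx\le N^{0.01}. \tag{12}$$

Let $F=f*\tilde\Gamma^{\otimes d}$. It is bounded, and even in each coordinate. Convolving $\tilde\Gamma$ with the $N(0,\sigma^2)$ density gives Γ, so

$$\mathbb EF(T_i)=\mathbb EF(r_i+\sigma\xi)=\mathbb Ef(r_i+U). \tag{13}$$

*The test.* First probe every channel $\lceil N^{3/4}\rceil$ times, obtaining empirical vectors $\tilde p_i$. This takes $O(N^{0.85})=O(m)$ slots. Call channel i *heavy* if $\psi(s_3\tilde p_i)>N^{-2/3}$, and *light* otherwise.

By (9), with probability 1 − o(1), all channels have $H(\tilde p_i,p_i)^2\le2dN^{-3/4}\ln N$. Condition on such a first stage. By (8), light channels have $\psi(s_2p_i)\le2N^{-2/3}$, and heavy channels have $\psi(s_4p_i)\ge N^{-2/3}/2$. If more than $2N^{2/3}$ channels are heavy, the low case is impossible, and we answer *high*.

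Otherwise select every heavy channel, and select each light channel independently with probability 1/ρ. Generate $T_i$ for the selected channels from fresh probes. With probability 1 − o(1), at most 3K channels are selected and each needs at most 2m probes. Then 6m slots suffice. If this fails, answer arbitrarily. Finally, compare

$$\hat S=\sum_{\rm heavy}F(T_i)+\rho\sum_{\rm selected\ light}F(T_i)$$

with $z-\eta/2$. By (11) and (13), it remains to show that $\operatorname{Var}\hat S=o(1)$, where $\hat S$ is computed without the time limit.

Each term of f is a 2-Lipschitz function of $\sqrt{s_1a_b\cdot y^2/K}$, so f is $C/\sqrt K$-Lipschitz. By (12) and the Gaussian Poincaré inequality, $\operatorname{Var}F(T_i)\le C\sigma^2N^{0.02}/K$. The heavy channels contribute $O(N^{2/3+0.02-0.9}\ln N)=o(1)$.

For a light channel, (10) and (12) give

$$|F(r_i+\sigma\xi)|\le CN^{0.01}\Big(N^{-2/3}+\frac{1+\sigma^2\|\xi\|^2}K\Big).$$

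The light channels contribute at most $\rho\sum_{\rm light}\mathbb EF(T_i)^2=O(N^{1.12-4/3})=o(1)$. ∎

*Proof of Theorem 1:* The number of tests depends only on ε, so they use at most $C_\varepsilon M$ slots. With probability at least 2/3 no test errs, and then the rounded true system P is consistent.

Let Q be any consistent system, and fix $\psi\in\Psi$. Let z be the largest multiple of η not exceeding $\min\{S_\psi(P,1),1\}$. If z = 0, then (4) is trivial. Otherwise the answer at (ψ, z) was *high*, so $S_\psi(Q,1+\eta)>z-\eta$, and (4) holds again.

The same argument applies with P and Q exchanged. Lemma 1 gives $|V^*(P)-V^*(Q)|\le8\delta$. With the initial rounding, the error is at most $9\delta\le\varepsilon$. ∎

### B. Lower Bound

In the *common-fading model*, $X_i=I_iY_i$. Here $I_i$ is Bernoulli($\theta_i$), and the independent $Y_i$ have one known law on [0,1] with mean μ > 0. Only the $\theta_i$ are unknown. We allow a probe to reveal both $I_i$ and $Y_i$.

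**Theorem 2.** *Let β ≤ 1/2 and N ≥ ⌊1/β⌋. For every fading law, each (μ/500)-estimator for the common-fading model uses at least cM slots, where c > 0 is an absolute constant.*

We hide about K useful channels among many weak ones, by matching moments.

**Lemma 3.** *For integers $1\le L\le n$, there are finitely supported nonnegative measures $\nu_0,\nu_1$ on $[0,1000n^2/L^2]$ with equal moments of orders 0, …, n, such that:*

1) *$\nu_1(\{1\})=1$;*
2) *$\nu_0$ has no mass in (1/20, 1000), and $\int_{x\ge1000}x\,d\nu_0\le0.03$;*
3) *$\nu_0([0,1/20])\le(40e)^L$, and this mass is at most 20 if L = 1.*

*Proof:* Take the nodes $u_i=i/(20L)$ for $0\le i\le L$, and $y_j=1000j^2/L^2$ for $L\le j\le n$. Let $\Lambda_x$ be the Lagrange basis polynomial of node x, evaluated at 1. There are n + 2 nodes, so the signed measure $\delta_1-\sum_x\Lambda_x\delta_x$ annihilates polynomials of degree at most n. Let $\nu_1$ and $\nu_0$ be its positive and negative parts. Claim 1 is immediate.

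In $\Lambda_{u_i}$, the factors from the nodes $y_j$ lie in (0,1). Hence

$$\sum_i|\Lambda_{u_i}|\le\sum_i\frac{(20L)^L}{i!(L-i)!}=\frac{(40L)^L}{L!}\le(40e)^L.$$

If L = 1, then $\Lambda_0<0$ and $0<\Lambda_{1/20}\le20$. This proves claim 3.

In $\Lambda_{y_j}$, each factor from a node $u_i$ is at most $1/y_j$. Each factor from another node $y_k$ has absolute value at most $k^2/|k^2-j^2|$. Also,

$$\prod_{1\le k\le n,\;k\ne j}\frac{k^2}{|k^2-j^2|}=\frac{2\,n!^2}{(n-j)!\,(n+j)!}\le2.$$

Removing the indices k < L multiplies this product by at most $j^{2L-2}/(L-1)!^2$. Therefore

$$y_j|\Lambda_{y_j}|\le\frac{2y_j^{-L}j^{2L-2}}{(L-1)!^2}\le\frac{2L^2}{j^2}\Big(\frac{e^2}{1000}\Big)^L.$$

The sum over j ≥ L is at most $4L(e^2/1000)^L\le0.03$, which proves claim 2. ∎

*Proof of Theorem 2:* Here $K=\lfloor1/\beta\rfloor$, so $1-k/K\le c_k\le1-k/(K+1)$. By (2),

$$V^*\le\mu\max_\varphi\sum_kc_k\theta_{\varphi_k}. \tag{14}$$

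If j ≤ K channels have $\theta_i=1/K$, then accessing the first idle one among them gives

$$V^*\ge\mu(1-j/K)(1-e^{-j/K}). \tag{15}$$

*The first term of M.* Compare the system with all channels always busy to one in which a uniformly random channel is always idle. Their throughputs differ by at least μ/2. In m slots, the special channel is probed with probability at most mK/N. Distinguishing the systems requires $mK/N\ge1/3$.

*The second term.* We may now assume that N is large and that the second term of (1) exceeds the first. Then $K^2\ge N/\ln(eN)$. Let $n=\lceil2\ln N\rceil$, and choose

$$(\alpha,L)=\begin{cases}\big(1,\ \lfloor\ln(\rho/2)/\ln(40e)\rfloor\big),&\rho\ge80e,\\(1/40,\ 1),&\rho<80e.\end{cases}$$

In both cases $c\ln(e\rho)\le L\le n$. By Lemma 3, the measures $(\alpha/\rho)\nu_0$ and $(\alpha/\rho)\nu_1$ have the same mass, which is at most one. Complete them to probability laws $\pi_0,\pi_1$ by adding mass at zero.

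Draw the values $K\theta_i$ independently, all from $\pi_0$ or all from $\pi_1$. Then

$$\theta_i\le\theta_{\max}:=\frac{1000n^2}{L^2K}=o(1).$$

The throughput bounds below hold with probability 1 − o(1).

Under $\pi_1$, there are $(\alpha+o(1))K$ channels with $\theta_i=1/K$. If α = 1, then (15) with $j=\lfloor K/2\rfloor$ gives $V^*\ge0.19\mu$. If α = 1/40, using all these channels gives $V^*\ge0.024\mu$.

Under $\pi_0$, the sum of those $\theta_i$ that exceed 1/(20K) has mean at most 0.03α and variance at most $\theta_{\max}$. If α = 1, then (14) gives $V^*\le0.09\mu$. If α = 1/40, at most $(1/2+o(1))K$ other channels have $\theta_i>0$, and their discounts sum to at most $(3/8+o(1))K$. Thus

$$V^*\le\Big(\frac3{160}+\frac{0.03}{40}+o(1)\Big)\mu\le0.0196\mu.$$

In both cases the gap exceeds 2μ/500. So the laws of the data under the two priors must be at total variation distance at least 1/3 − o(1).

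Now reveal all N channels in all m slots. The idle counts are then sufficient statistics. Given θ, a count equals k with probability

$$\sum_{j\ge k}(-1)^{j-k}\binom jk\binom mj\theta^j.$$

The first n moments agree. Hence the $\ell^1$ distance between the two laws of one count is at most

$$\sum_{j>n}\binom mj(2\theta_{\max})^j\le\sum_{j>n}\Big(\frac{2em\theta_{\max}}j\Big)^j.$$

If $m\le n/(2e^2\theta_{\max})$, this is at most $e^{-n}$. The distance for all channels together is then at most 1/N, a contradiction. Therefore

$$m>\frac{KL^2}{2000e^2n}\ge c\,\frac{K\ln^2(e\rho)}{\ln(eN)}.\qquad∎$$

### C. The Cost of Learning

A simpler argument supplies the point of comparison.

**Theorem 3.** *Under the assumptions of Theorem 2, each (μ/500)-learner uses at least cN − 1 slots, where c > 0 is an absolute constant.*

*Proof:* Suppose first that $K\ge K_0$, a large absolute constant. Independently for each channel, let $\theta_i=1/K$ with probability K/(40N), and $\theta_i=0$ otherwise. By (15), $V^*\ge0.024\mu$ with probability at least 0.99. The expected throughput of the learned strategy is thus at least $(2/3-0.01)\cdot0.022\mu>0.014\mu$.

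Given the history, the $\theta_i$ remain independent. A channel never seen idle has posterior mean at most $1/(40N)\le1/(40K)$, and every other channel has $\theta_i=1/K$. In particular, at most mK/(40N) channels are seen idle in expectation.

Conditionally on the history, a fresh slot behaves like a system whose idle probabilities are these posterior means. By (14) and $\sum_kc_k\le K/2$, the expected throughput is at most $\mu(1/80+m/(40N))$. Hence $m\ge0.06N$.

If $K<K_0$, make one uniformly random channel always idle and the others always busy. The learned strategy must earn at least 0.3μ in expectation. It earns at most $\mu(m+1)K/N$, so $m+1\ge0.3N/K_0$. ∎

## VI. PERFORMANCE COMPARISON

### A. Impact of Sensing Speed

The table evaluates Theorems 1–3 as N → ∞. It assumes $K=\lfloor1/\beta\rfloor\le N$, arbitrary rate laws on [0,1], and a fixed ε ≤ 1/500.

| Probes per slot K | Slots to estimate $V^*$ | Slots to learn a strategy |
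|---|---|---|
| constant | Θ(N) | Ω(N) |
| $N^a$, 0 < a < 1/2 | $\Theta(N^{1-a})$ | Ω(N) |
| $\sqrt{N/\ln N}$ | $\Theta(\sqrt{N\ln N})$ | Ω(N) |
| $N^a$, 1/2 ≤ a < 1 | $\Theta(N^a\ln N)$ | Ω(N) |
| N | Θ(N/ln N) | Ω(N) |

We draw three conclusions.

1) The saving comes from probing many channels per slot. Since $N/K\le M\le N/K+2N/\ln(eN)$, estimation takes o(N) slots exactly when K → ∞.

2) Faster sensing can lengthen the estimation, because it also changes the quantity being estimated. A faster user can profit from channels that are idle only a fraction 1/K of the time, yet each channel still gives one sample per slot.

3) The throughput of a fixed non-learning scheme can be measured in $O(\varepsilon^{-2})$ slots. The largest gain available from learning can therefore be estimated in O(M) slots as well.

### B. Discussion

*1) Range of the results:* The bounds are worst-case orders at fixed accuracy. The constant $C_\varepsilon$ is large and has not been optimized, so we claim no saving for the few-channel systems simulated in [1]. When N < ⌊1/β⌋, Theorem 1 still gives O(N/ln(eN)) slots, but we do not prove a matching lower bound.

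*2) Resources counted:* The estimator devotes its slots to probing. We do not bound the computation needed to find a consistent system and evaluate its throughput.

## VII. CONCLUSION

For independent channels with rates in [0,1], β ≤ 1/2 and N ≥ ⌊1/β⌋, estimating the optimal s-SPA throughput to small constant accuracy takes Θ(N/K + K ln²(eN/K)/ln(eN)) slots. Arbitrary unknown fading laws cost only a constant factor, depending on the accuracy, more than unknown idle probabilities alone. Learning a strategy that earns this throughput takes Ω(N) slots, which can be almost quadratically more. The sharp dependence on the accuracy, and the case of correlated channels, are left for future work.
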